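# A short proof of the needle variation formula in extremum seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scalar system $\dot x=F(x)u_1+u_2$ driven by a square wave and two needles. A theorem of Michalowsky and Ebenbauer states that its displacement over one period is a weighted average of $F'$, up to an error quadratic in the needle width. We prove this by one substitution, under which the needles only shift time along a fixed trajectory. No perturbation theory for flows is used, and $F\in\mathcal C^1$ suffices whenever $F(x_0)\neq0$. At a zero of $F$ an integrating factor does the same job. There the original statement needs a mild additional condition, as we show by a counterexample. The same proof covers general dither signals.

## 1 Introduction

Extremum seeking schemes recover gradient information from values of an objective function by means of periodic dither signals. For fast dithers this is explained by Lie bracket averaging [3]. Michalowsky and Ebenbauer [6] studied the system

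$$\dot x(t)=F(x(t))\,u_1(t)+u_2(t),\qquad x(0)=x_0\in\mathbb R, \tag{1}$$

in a different regime: the period $T$ is fixed and $u_2$ consists of two needles of small width $\varepsilon$. Their main result [6, Theorem 1] expresses $x(T)-x_0$ as a weighted average of the gradient, with remainder $\mathcal O(\varepsilon^2)$.

The proof in [6] follows that of the Pontryagin Maximum Principle. It expands the state across each needle, propagates each variation by a perturbation expansion of the flow, assembles a piecewise defined state-transition matrix, and simplifies this matrix by a reflection symmetry. The only other proof we know is due to Wildhagen, Michalowsky, Feiling and Ebenbauer [8, Theorem 1 and Remark 5]. It applies the same method to more general systems, with an induction over the needles and a lemma that compares variational equations along neighboring trajectories.

Our contribution is a proof that needs none of these steps. We write $x(t)=\gamma(s(t))$, where $\gamma$ is one fixed solution of $\gamma'=F(\gamma)$, and integrate the exact equation for $s$. The substitution is classical. It is the phase coordinate of integrate-and-fire oscillators, whose phase response is proportional to $1/F$ [1, 5]. It is also related to the Doss–Sussmann representation of solutions by a flow evaluated at the integrated input [2, 7]. We claim only its application to the present problem, and we use no result of these papers.

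The substitution also clarifies the regularity required. The theorem is stated in [6] for $F\in\mathcal C^1$, whereas the usual linearization argument needs a Lipschitz derivative to give a quadratic remainder. We obtain the statement exactly as given, for every $F\in\mathcal C^1$, when $F(x_0)\ne0$. When $F(x_0)=0$ it can be false. There we prove it under a pointwise condition that is weaker than Lipschitz continuity of $F'$, and that is necessary if also $F'(x_0)=0$. We further obtain a corrected form of the extension to many needles [6, Theorem 2]. The stability theorem for the accelerated gradient algorithm in [6] is independent of these formulas and is not treated here.

Section 2 introduces the functions used in the proof. Section 3 treats two needles and then general dithers. Section 4 contains the quadratic case and the counterexamples, and Section 5 concludes.

## 2 Preliminaries

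### 2.1 Notation

Throughout, $F:\mathbb R\to\mathbb R$ is of class $\mathcal C^1$, and inputs are bounded and piecewise continuous. We put

$$h=\tfrac T2,\qquad U(t)=\int_0^tu_1(\tau)\,d\tau,\qquad \delta=\int_0^T|u_2(t)|\,dt .$$

We denote by $x^*$ the solution of (1) for $u_2\equiv0$. Unless stated otherwise, Landau symbols refer to $\varepsilon\to0$ or $\delta\to0$ with $F,x_0,T,u_1$ and the needle height fixed. They are uniform in $t\in[0,T]$.

### 2.2 The reference trajectory and its weight

Let $\gamma:I\to\mathbb R$ be the maximal solution of $\gamma'=F(\gamma)$, $\gamma(0)=x_0$, and define

$$w(s)=\exp\Big(-\int_0^sF'(\gamma(r))\,dr\Big). \tag{2}$$

Then $\gamma\in\mathcal C^2$ and $w\in\mathcal C^1$ on the open interval $I$. The derivative of $wF(\gamma)$ vanishes, so

$$w(s)F(\gamma(s))=F(x_0). \tag{3}$$

If $x^*$ exists on $[0,T]$, then

$$U([0,T])\subset I\qquad\text{and}\qquad x^*(t)=\gamma(U(t)). \tag{4}$$

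Indeed, the chain rule and uniqueness give the identity as long as $U$ stays in $I$. Moreover, $U$ cannot reach an endpoint of $I$, since $\gamma$ is unbounded near a finite endpoint while $x^*$ is bounded.

## 3 Main results

### 3.1 Dither signals with two needles

For $\alpha\in\mathbb R$ and $0<\varepsilon<h$, consider the $T$-periodic inputs given on $[0,T)$ by

$$u_1=\mathbf 1_{[0,h)}-\mathbf 1_{[h,T)},\qquad u_2=\alpha\big(\mathbf 1_{[0,\varepsilon)}-\mathbf 1_{[h,h+\varepsilon)}\big). \tag{5}$$

Thus $U(t)=\min\{t,T-t\}$ and $\delta=2|\alpha|\varepsilon$. We use the following condition.

**(R)** If $F(x_0)=0$, then $F(x_0+y)=F'(x_0)y+\mathcal O(y^2)$ as $y\to0$.

It is void when $F(x_0)\ne0$. It holds at every $x_0$ when $F'$ is locally Lipschitz, in particular for $F\in\mathcal C^2$. Section 4.2 shows that it cannot be omitted.

**Theorem 1.** Consider (1) with $F\in\mathcal C^1$ and the inputs (5). Assume that $x^*$ exists on $[0,T]$ and that (R) holds. Let $\Phi$ be the state-transition function of $\dot v=F'(x^*(t))v$. Then $x$ exists on $[0,T]$ for all small $\varepsilon$, and

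$$x(T)=x_0+\varepsilon\alpha\,\Phi(0,\varepsilon)\int_\varepsilon^{h-\varepsilon}F'(x^*(\tau))\,\Phi(\tau,h-\varepsilon)\,d\tau+\mathcal O(\varepsilon^2). \tag{6}$$

Without (R), the same holds with remainder $o(\varepsilon)$.

*Proof.* We first show that

$$x(T)=x_0+\int_0^Tw(U(t))\,u_2(t)\,dt+\mathcal O(\delta^2). \tag{7}$$

Of the special form (5), this part uses only that $U(T)=0$ and that $\delta$ is small.

*Suppose $F(x_0)\neq0$.* Let $s(t)$ solve

$$\dot s=u_1+\frac{w(s)}{F(x_0)}\,u_2,\qquad s(0)=0 .$$

By (3), $\gamma(s(t))$ solves (1), so $x=\gamma(s)$. Integration gives

$$F(x_0)\big(s(t)-U(t)\big)=\int_0^tw(s)\,u_2\,d\tau . \tag{8}$$

Fix a compact interval $J\subset I$ with $U([0,T])$ in its interior. While $s$ is in $J$, (8) shows that $s-U=\mathcal O(\delta)$. For small $\delta$, therefore, $s$ cannot reach the boundary of $J$ and exists on $[0,T]$. In particular $s(T)=\mathcal O(\delta)$. Using in turn Taylor's formula for $\gamma$, equation (8), and the Lipschitz continuity of $w$ on $J$, we get

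$$x(T)-x_0=F(x_0)s(T)+\mathcal O(\delta^2)=\int_0^Tw(s)u_2\,dt+\mathcal O(\delta^2)=\int_0^Tw(U)u_2\,dt+\mathcal O(\delta^2).$$

*Suppose $F(x_0)=0$.* Put $y=x-x_0$ and $\lambda=F'(x_0)$. Then $\gamma\equiv x_0$ and $w(s)=e^{-\lambda s}$. Let $L$ bound $|F'|$ on $[x_0-1,x_0+1]$. While $|y|\le1$, Gronwall's inequality gives $|y|\le\delta\exp(L\int_0^T|u_1|)$. For small $\delta$, therefore, $y$ exists on $[0,T]$ and is $\mathcal O(\delta)$. Now

$$\frac{d}{dt}\big(w(U)\,y\big)=w(U)u_2+w(U)u_1\big(F(x_0+y)-\lambda y\big).$$

The last term is $\mathcal O(\delta^2)$ by (R), and integration over $[0,T]$ gives (7). Without (R), this term and hence the remainder are $o(\delta)$.

It remains to insert (5) into (7). Since $w\in\mathcal C^1$,

$$\int_0^Tw(U)u_2\,dt=\alpha\int_0^\varepsilon\big(w(t)-w(h-t)\big)dt=\varepsilon\alpha\big(w(\varepsilon)-w(h-\varepsilon)\big)+\mathcal O(\varepsilon^2). \tag{9}$$

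The integrand in (6) is $\partial_\tau\Phi(\tau,h-\varepsilon)$, and $\Phi(t,t_0)=w(t_0)/w(t)$ on $[0,h]$ by (2) and (4). So the coefficient of $\varepsilon\alpha$ in (6) is

$$\Phi(0,\varepsilon)\big(1-\Phi(\varepsilon,h-\varepsilon)\big)=w(\varepsilon)-w(h-\varepsilon),$$

which agrees with (9). $\square$

**Remark 1.** Let $F(x_0)\neq0$, and let $x_1=x^*(h)$ be the turning point of the unperturbed solution. By (3), (7) and (9),

$$x(T)=x_0+\varepsilon\alpha\,\frac{F(x_1)-F(x_0)}{F(x_1)}+\mathcal O(\varepsilon^2). \tag{10}$$

The weighted time average in (6) is thus, to leading order, the plain integral of $F'$ from $x_0$ to $x_1$, divided by $F(x_1)$.

**Remark 2.** One derivative of $F$ suffices because the proof never compares values of $F'$ on neighboring trajectories. It compares only values of $w$, in which $F'$ has already been integrated.

### 3.2 Dither signals with many needles

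Since (7) does not depend on the shape of the inputs, no induction over the needles is required.

**Theorem 2.** Let $u_1$ have zero mean on $[0,T]$. Assume that $x^*$ exists on $[0,T]$ and that (R) holds. Let $\Psi$ be the state-transition function of $\dot v=F'(x^*(t))u_1(t)v$, and put

$$k(t)=1+\int_t^TF'(x^*(\tau))\,u_1(\tau)\,\Psi(\tau,t)\,d\tau .$$

Then, for every $u_2$ with sufficiently small $\delta$, the solution $x$ exists on $[0,T]$ and

$$x(T)=x^*(T)+\int_0^Tk(t)u_2(t)\,dt+\mathcal O(\delta^2). \tag{11}$$

In particular, let $\varepsilon=T/N$, $t_i=i\varepsilon$ and $u_2=a_i$ on $[t_i,t_{i+1})$. Suppose that $|a_i|\le A$ for a fixed $A$ and that at most $m\geq1$ of the $a_i$ are nonzero. Then, for small $m\varepsilon$,

$$x(T)=x^*(T)+\varepsilon\sum_{i=0}^{N-1}k(t_{i+1})\,a_i+\mathcal O(m^2\varepsilon^2). \tag{12}$$

*Proof.* By (2) and (4), $x^*(T)=x_0$ and $\Psi(\tau,t)=w(U(t))/w(U(\tau))$. The integrand defining $k$ is $\partial_\tau\Psi(\tau,t)$, so $k(t)=\Psi(T,t)=w(U(t))$. Hence (11) is (7). Since $k$ is Lipschitz, replacing the integral by the sum costs $\mathcal O(\varepsilon\delta)$. Finally, $\delta\le Am\varepsilon$. $\square$

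**Remark 3.** The constants in these proofs depend on $T$ and $u_1$ only through upper bounds for $T$ and $|u_1|$ and a compact subinterval of $I$ containing $U([0,T])$. They are therefore uniform as $T\to0$ with uniformly bounded inputs. Thus (12) gives the finite sum formula of [6, Theorem 2], with remainder $\mathcal O(\varepsilon^2)$, in two situations: for fixed $N$ with $T=N\varepsilon\to0$, and for fixed $T$ with a bounded number of nonzero needles.

For $m=N$ the remainder is $\mathcal O(T^2)$, as already found in [8, Theorem 1]. The limit formula of [6, Theorem 2] omits the remainder as $N\to\infty$. Section 4.3 shows that it must be kept.

## 4 Examples

### 4.1 A quadratic objective

Let $F(x)=x^2+bx+c$ with $4c>b^2$. Put $p=\frac12\sqrt{4c-b^2}$ and $\theta=\arctan\frac{2x_0+b}{2p}$. Then $\gamma(s)=-\frac b2+p\tan(ps+\theta)$ and $F(\gamma(s))=p^2/\cos^2(ps+\theta)$. The solution $x^*$ for the square wave exists on $[0,T]$ exactly when $ph+\theta<\pi/2$. In that case (10) reads

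$$x(T)=x_0+\varepsilon\alpha\Big(1-\frac{\cos^2(ph+\theta)}{\cos^2\theta}\Big)+\mathcal O(\varepsilon^2).$$

### 4.2 The role of condition (R)

The next lemma is not needed for the theorems. It identifies the error in (6) at a zero of $F$ that is also a critical point, which we place at the origin.

**Lemma 1.** Let $x_0=0$ and $F(0)=F'(0)=0$. For the inputs (5),

$$x(T)=(h+o(1))\,F(\varepsilon\alpha)+o(\varepsilon^2).$$

*Proof.* By the Gronwall bound above, $|x|\le K\varepsilon$ for some constant $K\ge|\alpha|$. On $[-K\varepsilon,K\varepsilon]$ we have $F'=o(1)$ and $F=o(\varepsilon)$ uniformly. Hence $x(\varepsilon)=\varepsilon\alpha+o(\varepsilon^2)$, and therefore $F(x(\varepsilon))=F(\varepsilon\alpha)+o(\varepsilon^2)$. Since $u_2$ has zero mean,

$$x(T)=\int_\varepsilon^hF(x)\,dt-\int_{h+\varepsilon}^TF(x)\,dt+o(\varepsilon^2).$$

On each of these two intervals $\frac d{dt}F(x)=\pm F'(x)F(x)$, so $F(x(t))$ is constant there up to a factor $1+o(1)$. The first integral is thus $(h+o(1))F(x(\varepsilon))$. The second is $(h+o(1))F(x(T))=o(1)\,x(T)$. Solving for $x(T)$ proves the claim. $\square$

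In this situation $F'(x^*)\equiv0$, so (6) asserts that $x(T)=\mathcal O(\varepsilon^2)$. By Lemma 1, this holds for both signs of $\alpha$ if and only if (R) holds. For instance, the $\mathcal C^1$ function $F(x)=|x|^{3/2}$ with $\alpha=1$ gives $x(T)\sim h\,\varepsilon^{3/2}$. Hence (6) is false under the sole assumption $F\in\mathcal C^1$.

### 4.3 The limit of infinitely many needles

Let $F(x)=x^2$, $x_0=0$ and $T=2$, and let $u_1$ be the square wave in (5). Define $u_2(t)=-1-t^2u_1(t)$ on $[0,2)$ and extend it periodically. Both inputs have zero mean, because $\int_0^2t^2u_1\,dt=\frac13-\frac73=-2$. The solution of (1) is $x(t)=-t$.

The step functions with heights $a_i=u_2(t_{i+1})$ converge to $u_2$ in $L^1$. By Gronwall's inequality, the corresponding solutions exist on $[0,2]$ for large $N$, and their endpoints converge to $-2$. On the other hand, $x^*\equiv0$ and $k\equiv1$, so (11) without its remainder predicts the value $0$. The remainder therefore need not vanish as $N\to\infty$ at fixed $T$, even for quadratic $F$.

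## 5 Conclusions and outlook

We derived the needle variation formula of [6] by integrating the time shift that the needles produce along a fixed trajectory. The argument gives the quadratic remainder for $\mathcal C^1$ objectives away from their zeros, supplies a condition that restores it at a zero, and treats general dithers without further work. It relies on the state being scalar, since a needle then moves the state along the orbit of $F$. A natural next question is whether it extends to multidimensional schemes that excite one coordinate at a time, such as those in [8], or to the discrete schemes of [4].
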